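\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,total={6in,8.8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem*{motex}{Motivating Example}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathscr{A}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\Au}{\mathscr{A}_{\bu}}
\newcommand{\be}{\boldsymbol{\epsilon}}
\newcommand{\msR}{\mathscr{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fd}{f^\dagger}
\newcommand{\rd}{r^\dagger}
\newcommand{\fdan}{f^\delta_{\alpha,N}}

\title{A short proof of the convergence rates\\ for regularization with space-time priors}
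\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the convergence rates obtained by Bubba, Heikkil\"a, Labate and Ratti for cylindrical shearlet regularization of randomly sampled dynamic inverse problems, for all $1<p<2$. Both noise regimes follow from one deterministic estimate, which is proved with H\"older's inequality and by completing a square. The argument needs no a priori bound on the regularized solution, no Fenchel--Young splitting and no optimization over auxiliary parameters. It also covers full measurements and the non-negativity constraint. Finally, we show that for independent samples the hypotheses of the theorem follow from the source condition, with no summability assumption on the forward operator.
\end{abstract}

\section{Introduction}

In dynamic X-ray tomography the object changes during the scan, and only a few noisy projections describe it at any one time. Variational regularization makes up for the missing data with a penalty, often an $\ell^p$-norm of frame coefficients. For deterministic data, error estimates for such methods are classical \cite{BO,BRH,GHS,Lorenz}. When the projection angles are random, the problem belongs to statistical inverse learning. Rates in that setting were proved for spectral methods in \cite{BM}, for $p$-homogeneous penalties in \cite{BBHR}, and for shearlet penalties in \cite{BR}.

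Bubba, Heikkil\"a, Labate and Ratti \cite{BHLR} carried the last two results over to moving targets. They reconstruct $\fd$ from $N$ random projections per time, with noise level $\delta$, as
\[
\fdan=\argmin_{f\in X}\Big\{\frac12\|\Au f-g_N^\delta\|^2+\frac{\alpha}{p}\|f\|_X^p\Big\},\qquad 1<p<2,
\]
where $\Au$ is the sampled forward operator and $X$ is a smoothness space built on cylindrical shearlets \cite{EGLP}. Their main result \cite[Theorem 10]{BHLR} bounds the expected symmetric Bregman distance between $\fdan$ and $\fd$. The resulting rate is $(\delta^2/N)^{1/3}$ or $N^{-1}$, according to the size of $\delta N$.

The only proof known to us is that of \cite[Sections 3--4]{BBHR}, which is followed in \cite{BR} and \cite[Appendix A]{BHLR}. It treats the source term and the noise by two Fenchel--Young inequalities, each with a free parameter. The Xu--Roach inequality \cite{XR} controls the remainders but brings in the norm of the minimizer, which calls for a separate a priori estimate. The combined bound must then be optimized over the free parameters. The recent papers \cite{ABHR,JR} obtain other rates under different hypotheses, namely a variational source condition in $\ell^1$ and an assumed decay of the approximation error.

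Our proof rests on two observations. First, the norm of the error is bounded globally by a function of the Bregman distance, with a constant that depends on $\fd$ but not on the minimizer (Lemma~\ref{lem:growth}). This makes the a priori estimate unnecessary. Second, the noise can be added to the approximate source element. Only one remainder is then left, and it is absorbed with no parameter to tune (Proposition~\ref{prop:det}). The rates follow by substitution (Theorem~\ref{thm:main}). These three items are the whole proof. Proposition~\ref{prop:source} and Appendix~\ref{app} are complements: the former verifies the hypotheses, and the latter shows that an estimate stated in \cite{BHLR} without a range of parameters does need one.

The ingredients have well-known antecedents. Inequality \eqref{eq:holder} is an $\ell^p$ form of the Xu--Roach inequality; for related lower bounds see \cite{GHS,Lorenz,Sprung}. Testing the optimality condition with the error is standard \cite{BRH}, and is also the first step in \cite{BBHR}. Approximate source conditions were combined with coercivity of the Bregman distance by Hein \cite{Hein}, and were applied to the noise by Burger, Helin and Kekkonen \cite{BHK}. Our contribution is the shorter route from these ideas to the theorem.

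\section{Cylindrical shearlet smoothness spaces}

Fix $1<p<2$ and let $q=p/(p-1)>2$. Let $(\psi_\lambda)_{\lambda\in\Lambda}$ be the Parseval frame of cylindrical shearlets in $L^2(\R^3)$ \cite{EGLP}, let $\tilde w_\lambda$ be weights with $\inf_\lambda\tilde w_\lambda>0$, and let $\Omega\subset\R^2$ be bounded. As in \cite{BHLR}, $X$ consists of the functions $f\in L^2(\R^3)$ supported in $\overline\Omega\times[0,T]$ for which
\[
\|f\|_X^p=\sum_{\lambda\in\Lambda}|f_\lambda|^p<\infty,
\qquad f_\lambda:=\tilde w_\lambda^{1/p}\langle f,\psi_\lambda\rangle .
\]
This norm dominates a multiple of the $L^2$-norm, so $X$ is complete. Thus $X$ is isometric to a closed subspace of $\ell^p(\Lambda)$, and this is the only property of shearlets that our proofs use. We regard all spaces as real, and identify complex coefficients with points of $\R^2$.

The penalty is $R(f)=\frac1p\|f\|_X^p=\sum_\lambda\Phi(f_\lambda)$, where $\Phi(x)=\frac1p|x|^p$. Differentiating term by term, we find its symmetric Bregman distance:
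\begin{equation}\label{eq:bregman}
D_R(f,\tilde f):=\langle\nabla R(f)-\nabla R(\tilde f),f-\tilde f\rangle
=\sum_\lambda\big(\nabla\Phi(f_\lambda)-\nabla\Phi(\tilde f_\lambda)\big)\cdot(f_\lambda-\tilde f_\lambda).
\end{equation}
Its convex conjugate is $R^\star(y)=\sup_{\tau\ge0}\big(\tau\|y\|_{X^*}-\frac1p\tau^p\big)=\frac1q\|y\|_{X^*}^q$.

From now on the ground truth $\fd\in X$ is fixed, and $\rd=\nabla R(\fd)$. The constants implied by $\lesssim$ and $\simeq$ may depend on $p$, $T$, $\|\fd\|_X$ and the constants in the hypotheses. They never depend on $\alpha$, $\delta$, $N$ or the data.

\begin{lemma}\label{lem:growth}
There is a constant $C=C(p,\|\fd\|_X)$ such that, for all $f\in X$,
\[
\|f-\fd\|_X\le C\big(D_R(f,\fd)^{1/2}+D_R(f,\fd)^{1/p}\big).
\]
\end{lemma}

\begin{proof}
Put $h=f-\fd$, $D=D_R(f,\fd)$ and $m_\lambda=|\fd_\lambda|+|h_\lambda|$, and omit the indices with $m_\lambda=0$. At $x\neq0$ the Hessian of $\Phi$ is at least $(p-1)|x|^{p-2}$ times the identity, and $|x|\le m_\lambda$ on the segment from $\fd_\lambda$ to $f_\lambda$. Hence \eqref{eq:bregman} gives $D\ge(p-1)\sum_\lambda m_\lambda^{p-2}|h_\lambda|^2$. By H\"older's inequality with exponents $2/p$ and $2/(2-p)$,
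\begin{equation}\label{eq:holder}
\|h\|_X^2\le\Big(\sum_\lambda m_\lambda^{p-2}|h_\lambda|^2\Big)\Big(\sum_\lambda m_\lambda^p\Big)^{\frac{2-p}{p}}
\le\frac{D}{p-1}\big(\|\fd\|_X+\|h\|_X\big)^{2-p}.
\end{equation}
If $\|h\|_X\le\|\fd\|_X$, this yields $\|h\|_X^2\lesssim D$. Otherwise it yields $\|h\|_X^p\lesssim D$.
\end{proof}

\section{Regularizing the dynamic inverse problem}

Let $\cU$ be a compact metric space, $\cV$ a Hilbert space, and $\cA$ a bounded linear operator from $X$ to $Y=L^2(0,T;L^2(\cU;\cV))$. The task is to recover $\fd$ from noisy observations of $\cA\fd$. We first prove an estimate that does not depend on how these observations are made, and then apply it to full and to sampled measurements.

\subsection{A deterministic estimate}

Let $H$ be a Hilbert space, $A\colon X\to H$ a bounded linear operator, $e\in H$ and $\alpha>0$. The functional
\[
J(f)=\tfrac12\|Af-(A\fd+e)\|_H^2+\alpha R(f)
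\]
is continuous, coercive and strictly convex on the reflexive space $X$, so it has exactly one minimizer.

\begin{proposition}\label{prop:det}
Let $f$ minimize $J$. For every $v\in H$, with $\rho=\|A^*v-\rd\|_{X^*}$,
\[
D_R(f,\fd)\lesssim\frac{\|e-\alpha v\|_H^2}{\alpha}+\rho^2+\rho^q .
\]
The constant depends only on $p$ and $\|\fd\|_X$.
\end{proposition}

\begin{proof}
Let $h=f-\fd$ and $D=D_R(f,\fd)$. Since $J(f-\tau h)\ge J(f)$ for $0\le\tau\le1$, we have $\langle Ah-e,Ah\rangle_H+\alpha\langle\nabla R(f),h\rangle\le0$. Therefore
\[
\alpha D\le\langle e-Ah,Ah\rangle_H-\alpha\langle\rd,h\rangle
=\langle e-\alpha v,Ah\rangle_H-\|Ah\|_H^2+\alpha\langle A^*v-\rd,h\rangle .
\]
Completing the square and then applying Lemma~\ref{lem:growth}, we obtain
\begin{equation}\label{eq:basic}
D\le\frac{\|e-\alpha v\|_H^2}{4\alpha}+C\rho D^{1/2}+C\rho D^{1/p}.
\end{equation}
One of the three terms on the right is at least $D/3$. Accordingly, $D$ is at most $\frac{3}{4\alpha}\|e-\alpha v\|_H^2$, or $(3C\rho)^2$, or $(3C\rho)^q$.
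\end{proof}

\subsection{Full measurements: convergence rates}

Suppose that we observe $\cA\fd+\delta\epsilon\in Y$, and that $\rd=\cA^*w^\dagger$ for some $w^\dagger\in Y$. Take $A=\cA$, $e=\delta\epsilon$ and $v=w^\dagger$, so that $\rho=0$. By \eqref{eq:basic}, the minimizer $f^\delta_\alpha$ satisfies the classical estimate
\[
D_R(f_\alpha^\delta,\fd)\le\frac\alpha2\|w^\dagger\|_Y^2+\frac{\delta^2}{2\alpha}\|\epsilon\|_Y^2 .
\]
For $\alpha\simeq\delta$ we recover the rate $O(\delta)$ of \cite[Section 3.3]{BHLR}. It holds deterministically if $\|\epsilon\|_Y\le1$, and in expectation if $\E\|\epsilon\|_Y^2\lesssim1$.

\subsection{Sampled measurements: convergence rates}

We use the model of \cite[Section 3.4]{BHLR}. The forward operator satisfies:
\begin{itemize}
\item[(O1)] $\cA$ maps $X$ into $\cZ=L^2(0,T;\mathcal C(\cU,\cV))$;
\item[(O2)] $\|\cA\|_{X\to\cZ}\le1$.
\end{itemize}
The design $\bu=(u_n)_{n=1}^N$ and the noise $\be=(\epsilon_n)_{n=1}^N$ are measurable random processes on $(0,T)$. For almost every $t$, the points $u_n(t)\in\cU$ are i.i.d.\ with law $\mu$. The errors $\epsilon_n(t)\in\cV$ are independent of them, and are i.i.d.\ copies of a centered variable $\nu$ such that $\|\nu\|_\cV$ has sub-Gaussian norm at most $1$.

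Let $H_N$ be the space $L^2(0,T;\cV)^N$ with the norm $\|y\|_{H_N}^2=\frac1N\sum_n\int_0^T\|y_n(t)\|_\cV^2\,dt$. Then $\E\|\be\|_{H_N}^2=T\,\E\|\nu\|_\cV^2\lesssim1$. The sampled operator $\Au\colon X\to H_N$ and the data are
\[
(\Au f)_n(t)=(\cA f)(t)(u_n(t)),\qquad g_N^\delta=\Au\fd+\delta\be .
\]
The regularized solution $\fdan$ is the minimizer of $J$ for $A=\Au$ and $e=\delta\be$. It is a random variable by the usual measurable selection argument, since $J$ is measurable in the sample and continuous on the separable space $X$. The regularity of $\fd$ is expressed through
\[
\msR(\beta,\bu;\fd)=\inf_{w\in H_N}\Big\{R^\star(\rd-\Au^*w)+\frac\beta2\|w\|_{H_N}^2\Big\},\qquad\beta>0 .
\]
The hypotheses of the next theorem are those of \cite[Theorem 10]{BHLR}, and (i)--(iii) are its three conclusions. The range of parameters in (iii) is discussed in Remark~\ref{rem:range}.

\begin{theorem}\label{thm:main}
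Assume (O1)--(O2) and that, for all $\beta>0$ and $N\geq1$,
\begin{equation}\label{eq:hyp}
\E\big[\msR(\beta,\bu;\fd)\big]\lesssim\beta+N^{-q/2},
\qquad
\E\big[R^\star(\Au^*\be)\big]\lesssim N^{-q/2}.
\end{equation}
Then, for all $\alpha,\delta>0$ and $N\ge1$,
\begin{equation}\label{eq:main}
\E\big[D_R(\fdan,\fd)\big]\lesssim\alpha+\frac1N+\min\Big\{s+s^{q/2},\,\frac{\delta^2}{\alpha}\Big\},
\qquad s:=\frac{\delta^2}{N\alpha^2}.
\end{equation}
In particular, as $N\to\infty$:
\begin{itemize}
\item[(i)] if $\delta N\to\infty$, $\delta^2/N\to0$ and $\alpha\simeq(\delta^2/N)^{1/3}$, then $\E[D_R(\fdan,\fd)]\lesssim(\delta^2/N)^{1/3}$;
\item[(ii)] if $\delta N$ is bounded and $\alpha\simeq N^{-1}$, then $\E[D_R(\fdan,\fd)]\lesssim N^{-1}$;
\item[(iii)] if $\delta$ is bounded (with $\alpha$ arbitrary), or if $s$ is bounded, then
\begin{equation}\label{eq:cubic}
\E\big[D_R(\fdan,\fd)\big]\lesssim\alpha+\frac{\delta^2}{N\alpha^3}+\frac1N .
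\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:hyp}, the random variable
\[
M=1+N^{q/2}\big(\msR(N^{-q/2},\bu;\fd)+R^\star(\Au^*\be)\big)
\]
satisfies $\E[M]\lesssim1$. Fix a realization of $(\bu,\be)$, and choose $w$ attaining the infimum in $\msR(N^{-q/2},\bu;\fd)$ up to an error $N^{-q/2}$. Since $R^\star=\frac1q\|\cdot\|_{X^*}^q$,
\[
\|w\|_{H_N}^2\le2M,\qquad
\|\Au^*w-\rd\|_{X^*}\le\frac{(qM)^{1/q}}{\sqrt N},\qquad
\|\Au^*\be\|_{X^*}\le\frac{(qM)^{1/q}}{\sqrt N}.
\]
Apply Proposition~\ref{prop:det} with $v=w+\frac\delta\alpha\be$. Then $e-\alpha v=-\alpha w$ and $\rho\le(qM)^{1/q}(N^{-1/2}+s^{1/2})$. As $M\ge1$ and $q>2$, we get
\begin{equation}\label{eq:path}
D_R(\fdan,\fd)\lesssim M\big(\alpha+N^{-1}+s+s^{q/2}\big).
\end{equation}
In the same way, the choice $v=w$ gives
\[
D_R(\fdan,\fd)\lesssim M\big(\alpha+N^{-1}\big)+\frac{\delta^2}{\alpha}\|\be\|_{H_N}^2 .
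\]
Neither bound contains $w$, so $w$ need not be chosen measurably. Taking expectations proves \eqref{eq:main}.

In case (i), $s\simeq\alpha\to0$ and $N^{-1}\simeq\alpha(\delta N)^{-2/3}\lesssim\alpha$. In case (ii), $s\simeq\delta^2N\lesssim N^{-1}$. For (iii), note that $\delta^2/(N\alpha^3)=s/\alpha$. If $s\lesssim1$, then $s+s^{q/2}\lesssim2\sqrt s\le\alpha+s/\alpha$. If $s>1$ and $\delta\lesssim1$, then $\delta^2/\alpha\lesssim s/\alpha$.
\end{proof}

\begin{remark}[range of the parameters]\label{rem:range}
In \cite{BHLR}, estimate \eqref{eq:cubic} is stated with no explicit range for $\alpha$ and $\delta$. Part (iii) covers all bounded noise levels. It also covers every choice of parameters for which the right-hand side stays bounded, because $s$ is the product of its first two terms. Without any restriction \eqref{eq:cubic} is false, even if $\alpha\to0$ and $\delta^2/N\to0$; see Appendix~\ref{app}. Notice also that (i) needs the sharper bound \eqref{eq:main}, since $\delta^2/(N\alpha^3)\simeq1$ in that regime.
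\end{remark}

\begin{remark}[non-negativity constraint]
The proof of Proposition~\ref{prop:det} compares $f$ only with points of the segment joining it to $\fd$. All our estimates therefore remain valid when $J$ is minimized over a closed convex set containing $\fd$. If $\fd\ge0$, this includes the cone of non-negative functions.
\end{remark}

In \cite{BHLR}, hypotheses \eqref{eq:hyp} are deduced from two further assumptions. One is the summability condition (S2), namely $\sum_\lambda\tilde w_\lambda^{-q/p}\|\cA(\psi_\lambda|_{\Omega\times(0,T)})\|_\cZ^q<\infty$. The other is the source condition
\begin{itemize}
\item[(S1)] there is $w^\dagger\in\cZ$ such that, for all $f\in X$,
\[
\langle\rd,f\rangle=\int_0^T\!\!\int_\cU\big\langle w^\dagger(t)(u),(\cA f)(t)(u)\big\rangle_\cV\,d\mu(u)\,dt .
\]
\end{itemize}
That argument treats different samples as independent processes. Under the same convention, (S2) can be dropped. The reason is the classical fact that $\ell^q$ has Rademacher type $2$; see \cite{CSV} for an earlier use of type in regularized learning. We need two standard inequalities \cite[Lemmas 4.1 and 6.3]{LT}, in which the $\xi_n$ are independent uniform signs, independent of everything else:
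\begin{itemize}
\item (Khintchine) $\E|\sum_n\xi_na_n|^q\lesssim(\sum_n|a_n|^2)^{q/2}$ for scalars $a_n$;
\item (symmetrization) $\E\|\sum_nZ_n\|^q\le2^q\,\E\|\sum_n\xi_nZ_n\|^q$ for independent centered random elements $Z_n$ of a separable Banach space.
\end{itemize}

\begin{proposition}\label{prop:source}
If the processes $(u_n,\epsilon_n)$, $n=1,\dots,N$, are independent, then (O1), (O2) and (S1) imply \eqref{eq:hyp}.
\end{proposition}

\begin{proof}
By the Hahn--Banach theorem, any $z_1,\dots,z_N\in X^*$ extend to elements $\zeta_n\in\ell^q(\Lambda)$ with the same norms. The inequalities of Khintchine and H\"older give
\[
\E\Big\|\sum_n\xi_nz_n\Big\|_{X^*}^q\lesssim\sum_\lambda\Big(\sum_n|\zeta_{n,\lambda}|^2\Big)^{q/2}\le N^{q/2-1}\sum_n\|z_n\|_{X^*}^q .
\]
By symmetrization, independent centered random elements $Z_n$ of $X^*$ therefore satisfy
\begin{equation}\label{eq:type}
\E\Big\|\frac1N\sum_nZ_n\Big\|_{X^*}^q\lesssim N^{-q/2}\max_n\E\|Z_n\|_{X^*}^q .
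\end{equation}
Define $A_n\colon X\to L^2(0,T;\cV)$ by $A_nf=(\Au f)_n$. Then $\|A_n\|\le1$ by (O2), and $\Au^*y=\frac1N\sum_nA_n^*y_n$.

The elements $Z_n=A_n^*\epsilon_n$ are centered, because $\epsilon_n(t)$ is centered and independent of $u_n(t)$. By Jensen's inequality, $\E\|Z_n\|_{X^*}^q\le T^{q/2}\E\|\nu\|_\cV^q\lesssim1$. So \eqref{eq:type} gives the second bound in \eqref{eq:hyp}.

For the first bound, take $w_n(t)=w^\dagger(t)(u_n(t))$ in the definition of $\msR$. Then $\|w\|_{H_N}\le\|w^\dagger\|_\cZ$. The elements $Z_n=\rd-A_n^*w_n$ are centered by (S1), have norm at most $2\|w^\dagger\|_\cZ$, and have average $\rd-\Au^*w$. Applying \eqref{eq:type} again completes the proof.
\end{proof}

\begin{motex}[semi-discrete Radon transform]
In the tomographic model of \cite{BHLR}, $\cU$ is the circle of projection angles, $\cV$ has one coordinate for each of finitely many detector cells, and
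\[
[(\cA f)(t)(\theta)]_i=\int_0^T\!\!\int_\Omega f(x,\tau)\,\varrho_i(x,\theta)\,\overline\varrho(t-\tau)\,dx\,d\tau
\]
with bounded continuous kernels $\varrho_i$ and $\overline\varrho$. Since $X$ embeds in $L^1(\Omega\times(0,T))$, (O1) holds by dominated convergence, and (O2) holds after normalizing $\cA$. Hence, for independent samples, the rates hold for every $\fd$ satisfying (S1). No estimate on the transforms of individual shearlets is needed.
\end{motex}

\section{Discussion and conclusions}

We have derived the rates of \cite{BHLR} from a single deterministic inequality. The argument applies to every closed subspace of $\ell^p$, and so it also covers the static wavelet and shearlet penalties of \cite{BBHR,BR} with $1<p<2$. Moreover, the factor $M$ in \eqref{eq:path} does not depend on $\alpha$. The rates (i) and (ii) thus persist when $\alpha$ is chosen from the data, provided that it stays within fixed multiples of the stated value. The constant in Lemma~\ref{lem:growth} blows up as $p\to1$, and we make no claim about the case $p=1$.

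\appendix
\section{An ancillary example for Remark~\ref{rem:range}}\label{app}

We show that \eqref{eq:cubic} can fail when both $\delta$ and $s$ are unbounded. Let $p=5/4$, so that $q=5$, and let $X$ be infinite-dimensional. Every infinite-dimensional closed subspace of $\ell^p$ contains a complemented subspace isomorphic to $\ell^p$ \cite[Proposition 2.a.2]{LiTz}. Hence there are bounded operators $P\colon X\to\ell^p(\mathbb N)$ and $L\colon\ell^p(\mathbb N)\to X$ with $PL=\mathrm{Id}$.

Take $T=1$, $\cV=\R$, $\cU=\{-1,1\}^{\mathbb N}$ with the uniform product measure, and
\[
(\cA f)(t)(u)=\sum_{j\ge1}j^{-1/4}(Pf)_j\,u^{(j)} .
\]
Since $(j^{-1/4})_j\in\ell^5$, conditions (O1)--(O2) hold after rescaling $P$ and $L$. Let the $u_n$ and $\epsilon_n=\xi_n/2$ be independent and constant in time, with uniform signs $\xi_n$. Let $\fd=0$, so that $\msR=0$ and $D_R(f,\fd)=\|f\|_X^p$. By Khintchine's inequality,
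\[
\E\|\Au^*\be\|_{X^*}^5\lesssim\sum_jj^{-5/4}\,\E\Big|\frac1N\sum_n\xi_nu_n^{(j)}\Big|^5\lesssim N^{-5/2},
\]
so \eqref{eq:hyp} holds. Choose $\delta=2N^{1/3}$ and $\alpha=cN^{-7/16}$ with a small constant $c>0$. Then $\delta^2/N\to0$, and the right-hand side of \eqref{eq:cubic} is $O(N^{47/48})$.

For a lower bound, let $f_0=Lx$, where $x_j=\frac12N^{-2/3}j^{1/4}\sum_n\xi_nu_n^{(j)}$ for $j\le N$ and $x_j=0$ otherwise. Then $(\Au f_0)_m=\frac12N^{-2/3}\sum_{j,n\le N}\xi_nu_n^{(j)}u_m^{(j)}$, and independence gives
\begin{gather*}
\E\langle\delta\be,\Au f_0\rangle_{H_N}=\tfrac12N^{2/3},\qquad
\E\|\Au f_0\|_{H_N}^2=\tfrac14N^{-4/3}(2N^2-N)\le\tfrac12N^{2/3},\\
\alpha\,\E[R(f_0)]\lesssim\alpha N\,(N^{1/12})^{5/4}=cN^{2/3}.
\end{gather*}
Thus $\E[J(0)-J(f_0)]\ge\frac18N^{2/3}$ if $c$ is small enough. On the other hand,
\[
J(0)-J(f_0)\le J(0)-J(\fdan)\le\delta\,\|\Au^*\be\|_{X^*}\|\fdan\|_X .
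\]
By H\"older's inequality, $N^{2/3}\lesssim N^{-1/6}\big(\E\|\fdan\|_X^{5/4}\big)^{4/5}$. Therefore $\E[D_R(\fdan,\fd)]\gtrsim N^{25/24}$, and \eqref{eq:cubic} fails because $25/24>47/48$.

\begin{thebibliography}{99}
\small

\bibitem{ABHR} Abhishake, T.~A. Bubba, T.~Helin and L.~Ratti. Statistical inverse learning and $\ell^1$-regularization. arXiv:2607.07468, 2026.

\bibitem{BM} G.~Blanchard and N.~M\"ucke. Optimal rates for regularization of statistical inverse learning problems. \emph{Found. Comput. Math.}, 18(4):971--1013, 2018.

\bibitem{BBHR} T.~A. Bubba, M.~Burger, T.~Helin and L.~Ratti. Convex regularization in statistical inverse learning problems. \emph{Inverse Probl. Imaging}, 17(6):1193--1225, 2023.

\bibitem{BHLR} T.~A. Bubba, T.~Heikkil\"a, D.~Labate and L.~Ratti. Regularization with optimal space-time priors. \emph{SIAM J. Imaging Sci.}, 18(3):1563--1600, 2025. Numbering as in arXiv:2405.06337.

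\bibitem{BR} T.~A. Bubba and L.~Ratti. Shearlet-based regularization in statistical inverse learning with an application to X-ray tomography. \emph{Inverse Problems}, 38(5):054001, 2022.

\bibitem{BHK} M.~Burger, T.~Helin and H.~Kekkonen. Large noise in variational regularization. \emph{Trans. Math. Appl.}, 2(1):tny002, 2018.

\bibitem{BO} M.~Burger and S.~Osher. Convergence rates of convex variational regularization. \emph{Inverse Problems}, 20(5):1411--1421, 2004.

\bibitem{BRH} M.~Burger, E.~Resmerita and L.~He. Error estimation for Bregman iterations and inverse scale space methods in image restoration. \emph{Computing}, 81:109--135, 2007.

\bibitem{CSV} P.~L. Combettes, S.~Salzo and S.~Villa. Regularized learning schemes in feature Banach spaces. arXiv:1410.6847, 2014.

\bibitem{EGLP} G.~R. Easley, K.~Guo, D.~Labate and B.~R. Pahari. Optimally sparse representations of cartoon-like cylindrical data. \emph{J. Geom. Anal.}, 31(9):8926--8946, 2021.

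\bibitem{GHS} M.~Grasmair, M.~Haltmeier and O.~Scherzer. Sparse regularization with $\ell^q$ penalty term. \emph{Inverse Problems}, 24(5):055020, 2008.

\bibitem{Hein} T.~Hein. Regularization in Banach spaces -- convergence rates by approximative source conditions. \emph{J. Inverse Ill-Posed Probl.}, 17(1), 2009. doi:10.1515/JIIP.2009.004.

\bibitem{JR} D.~K. Joseph and M.~P. Rajan. Regularization of statistical inverse problems on non-reflexive Banach spaces. arXiv:2608.17533, 2026.

\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{LiTz} J.~Lindenstrauss and L.~Tzafriri. \emph{Classical Banach Spaces I}. Springer, 1977.

\bibitem{Lorenz} D.~A. Lorenz. Convergence rates and source conditions for Tikhonov regularization with sparsity constraints. \emph{J. Inverse Ill-Posed Probl.}, 16(5):463--478, 2008.

\bibitem{Sprung} B.~Sprung. Upper and lower bounds for the Bregman divergence. arXiv:1808.00772, 2018.

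\bibitem{XR} Z.-B. Xu and G.~F. Roach. Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces. \emph{J. Math. Anal. Appl.}, 157(1):189--210, 1991.

\end{thebibliography}
\end{document}
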